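\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\mI}{\mathcal I}
\newcommand{\mM}{\mathcal M}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\bra}[1]{{\langle {#1}|}}
\newcommand{\ket}[1]{{|{#1}\rangle}}

\title{Bitwise Quantum Storage Is Asymptotically Optimal\\ Against Small Uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{min-entropy sampling}, an adversary holds quantum information about an $n$-bit string, limited only by a bound on the min-entropy, and is then tested on $k$ uniformly chosen positions. We ask whether she gains anything by storing the bits jointly rather than one at a time.

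We prove two theorems which say that asymptotically she does not. The first is a de~Finetti theorem that retains the entropy bound. For fixed $k$ and $n\to\infty$, it shows that storing each bit in a separate quantum system is optimal for every test with finitely many answers. It gives no rate of convergence. The second is quantitative. For $k\to\infty$ and $k=o(n)$, it gives the optimal sampling rate for the sandwiched R\'enyi entropy of every order in $(1,\infty)$, and the exponent of the smoothing error, as optimizations over the storage of a single bit.

As consequences, we show that the smoothing exponent against quantum adversaries can be smaller than against classical ones by an unbounded factor, and we determine, for fixed $k$, the storage rate needed to exclude one value of the sample with vanishing error.
\end{abstract}

\section{Introduction}

Suppose that an adversary has seen a long string $X\in\{0,1\}^n$ and has kept a quantum system $Q$ with $H_{\min}(X\mid Q)\geq cn$. Afterwards, a sequence $T$ of $k$ distinct positions is drawn uniformly and announced. How much does she know about $X_T$? Vadhan \cite{Vad04} proved that the smooth min-entropy of $X_T$ is nearly $ck$ if $Q$ is classical, and K\"onig and Renner \cite{KR11} proved this for quantum $Q$ and samples made of blocks. Wullschleger \cite{Wul10} carried their bounds over to single bits. He pointed out that their smoothing error is large, and gave a separate theorem that has no smoothing error but a lower rate. Dupuis, Fawzi and Wehner \cite{DFW15} improved this rate and also treated strings of qubits.

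Lower bounds for \emph{random access codes} concern the same situation. There the adversary has to guess one bit \cite{Nay99}, the whole sample or its XOR \cite{BRW08}, or some other function \cite{DV10}. In the \emph{exclusion game} of Perry, Jain and Oppenheim \cite{PJO15}, she only has to name a string that differs from $X_T$.

One simple attack applies to all of these problems. The adversary fixes a cq-state $\sigma_{XB}$ of a single bit, with von Neumann entropy $H(X\mid B)_\sigma>c$, and uses $\sigma^{\otimes n}$. After an exponentially small correction this state has min-entropy at least $cn$. We call the attack \emph{bitwise storage}. The $k$ systems that belong to the sample may still be measured jointly. Our question is whether there is any test on the sample for which a general memory does better.

The usual de~Finetti theorems \cite{CKMR07} do not answer this. The system $Q$ has no bound on its dimension and no division into $n$ parts. One can replace it by a purification, but a purification of a classical string contains a copy of the string, so the entropy bound is lost. For classical $Q$, one can reveal a few positions to the adversary, after which the sampled bits are almost independent given her knowledge. For quantum $Q$ this gives an approximate Markov chain. Exact quantum Markov chains have the product structure that we need \cite{HJPW04}, but approximate ones can be far from all exact ones \cite{ILW08,CSW12}.

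\subsection{Contribution}

We give two reductions from general storage to bitwise storage. To our knowledge, neither was known before.

The first is Theorem~\ref{thm:definetti} in Section~\ref{sec:definetti}. For fixed $k$ and large $n$, it shows that any output of fixed dimension that can be computed from $T$ and $Q$ can be approximated using a mixture of bitwise attacks, each of entropy nearly $c$. It also holds for strings of quantum systems. The proof is by compactness and does not tell us how large $n$ must be.

To state its main consequence, let a \emph{test} be a function $v:\{0,1\}^k\times\mathcal Y\to[0,1]$, where $\mathcal Y$ is finite. For a cq-state $\rho_{ZE}$, let $\val(\rho)$ be the largest expectation of $v(Z,Y)$, where $Y$ is obtained by measuring $E$.

\begin{corollary}\label{cor:tests}
Fix $k$, a test $v$, and $c\in(0,1)$. Then
\[
\lim_{n\to\infty}\ \sup_{H_{\min}(X\mid Q)_\rho\geq cn}\val(\rho_{X_T\,TQ})
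=\sup_{H(X\mid B)_\sigma\geq c}\val(\sigma^{\otimes k})\;,
\]
where $\sigma$ ranges over the cq-states of one bit, with $B$ of any finite dimension.
\end{corollary}

For the exclusion game we can solve the remaining problem. The encoding of \cite{PJO15}, which uses the states of Pusey, Barrett and Rudolph \cite{PBR12}, turns out to have the best possible rate. Liu et al.\ \cite{LPZKA16} proved a lower bound of $\Omega(\log n)$ qubits for a wide range of $k$ and very small error. For fixed $k$, some linear bound follows from standard entropy arguments, and our result is the exact constant.

\begin{corollary}\label{cor:exclusion}
Fix $k\geq2$ and $\eps>0$. Let $\tau:=2^{1/k}-1$ and $\eta_k:=\tau^2/(1+\tau^2)$, and let $H(\cdot)$ be the binary entropy. If a uniform $X\in\{0,1\}^n$ is encoded into at most $(H(\eta_k)-\eps)n$ qubits, then the error in the exclusion game stays bounded away from $0$ as $n\to\infty$. With $(H(\eta_k)+\eps)n$ qubits it can be made to tend to $0$.
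\end{corollary}

The second reduction is Theorem~\ref{thm:renyi} in Section~\ref{sec:renyi}. It allows $k$ to grow, and concerns the sandwiched R\'enyi entropies $H_\alpha$. For $1<\alpha<\infty$, $k\to\infty$ and $k=o(n)$, it shows that the worst-case value of $H_\alpha(X_T\mid TQ)/k$ tends to
\[
g_\alpha(c):=\inf\{H_\alpha(X\mid B)_\sigma \;:\; H(X\mid B)_\sigma\geq c\}\;,
\]
where $\sigma$ again ranges over the cq-states of one bit. This determines how small the smoothing error discussed in \cite{Wul10} can be made.

\begin{corollary}\label{cor:exponent}
Let $g_\infty(c)<r<c<1$. Let $\eps_{n,k}$ be the least $\eps$, in purified distance, for which $H_{\min}(X\mid Q)\geq cn$ implies $H^\eps_{\min}(X_T\mid TQ)\geq rk$. If $k\to\infty$ and $k=o(n)$, then
\[
-\frac1k\log\eps_{n,k}\ \longrightarrow\ E(c,r):=\frac12\sup_{\alpha>1}\,(\alpha-1)\big(g_\alpha(c)-r\big)\;.
\]
For classical $Q$ the same holds with $g^\cl_\alpha$ and $E^\cl$, which are defined using classical $B$.
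\end{corollary}

The smooth min-entropy rate of the sample is the same for classical and quantum adversaries \cite{KR11,Wul10}. Theorem~\ref{thm:gap} shows that these finer quantities are not. Let $c=1-R$ with $R\to0$. A classical adversary can lower the rate of $H_2$ by at most $2R$, while the best quantum adversary lowers it by $R^{2/3+o(1)}$. At $r=1-3R$, the two smoothing exponents differ by a factor $\Omega(\log 1/R)$.

\section{Preliminaries}

All physical systems have finite dimension, and $\log$ is to base $2$. We write $H^{-1}$ for the inverse of the binary entropy on $[0,\frac12]$, and $D(\rho,\phi):=\frac12\|\rho-\phi\|_1$. Identity factors are often omitted. A cq-state $\rho_{ZQ}$ is identified with its family of subnormalized blocks $(\rho_z)_z$. The bound $H_{\min}(A\mid Q)_\rho\geq h$ means that $\rho\leq2^{-h}\,1\otimes\nu$ for some state $\nu$. We put
\[
D_\alpha(\rho\|\nu):=\frac1{\alpha-1}\log\tr\big(\nu^{\frac{1-\alpha}{2\alpha}}\rho\,\nu^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\;,\qquad
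H_\alpha(A\mid Q)_\rho:=-\inf_\nu D_\alpha(\rho\|1\otimes\nu)\;.
\]
For $\alpha>1$, let $\alpha':=\alpha/(\alpha-1)$. For a family $\omega=(\omega_z)$ of positive operators, let
\[
N_\alpha(\omega):=\inf_\nu\Big(\sum_z\tr\big(\nu^{-\frac1{2\alpha'}}\omega_z\,\nu^{-\frac1{2\alpha'}}\big)^\alpha\Big)^{1/\alpha}\;,
\]
where $\nu$ ranges over the invertible states. For a cq-state, $N_\alpha=2^{-H_\alpha/\alpha'}$.

The following facts can be found in \cite{Tom16}. The divergence $D_\alpha$ is non-decreasing in $\alpha$. The entropy $H_\alpha$ is continuous in $\alpha$, with $H_1=H$ and $H_\infty=H_{\min}$. For $\alpha\geq\frac12$ it is additive and satisfies data processing. In a \emph{labelled mixture} of states, where the label is added to the side information, both $H$ and $N_\alpha$ are the averages of their values on the components. Finally, for $\alpha>1$,
\begin{equation}\label{eq:smooth}
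H^\eps_{\min}\geq H_\alpha-\frac{\log(2/\eps^2)}{\alpha-1}\;,
\end{equation}
and smoothing can be done so that classical registers stay classical.

Replacing a bit by a fresh uniform bit with probability $\eta$ raises its conditional entropy from $c$ to at least $c+\eta(1-c)$. For $c<1$ we may therefore require $H(X\mid B)>c$ in the definition of $g_\alpha(c)$.

\begin{lemma}\label{lem:aep}
Let $\sigma_{XB}$ be a cq-state with $H(X\mid B)>c$. There is an $a>0$ such that, for all large $n$, some cq-state with min-entropy at least $cn$ is within purified distance $2^{-an}$ of $\sigma^{\otimes n}$. It can be chosen classical if $\sigma$ is classical.
\end{lemma}

\begin{proof}
Choose $\alpha>1$ with $H_\alpha(X\mid B)>c$, and apply (\ref{eq:smooth}) to $\sigma^{\otimes n}$ with $\eps=2^{-an}$ and $a$ small. Normalizing the smoothed state costs at most one bit and does not increase the distance.
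\end{proof}

\section{Bitwise Storage from Arbitrary Storage}\label{sec:definetti}

The proof of the de~Finetti theorem has two parts. We first show that what can be computed from side information is determined, up to a small error and in every dimension, by finitely many moments. We then construct a mixture of product states with the right moments. In this way we never have to approximate the state itself by a Markov chain.

Call $\rho_{AE}$ \emph{$\kappa$-regular} if $\rho_E$ is invertible and $\kappa^{-1}1\otimes\rho_E\leq\rho_{AE}\leq\kappa\,1\otimes\rho_E$. Its \emph{cocycle} is the unitary
\[
u(t):=\rho_{AE}^{it}\,\rho_E^{-it}\;.
\]
In a fixed basis of $A$, this is a matrix whose entries $u(t)_{ab}$ are operators on $E$. A \emph{word} is a formal product of symbols $u(t)_{ab}$ and $(u(t)_{ab})^*$ with rational times. It evaluates to a contraction on $E$, and its \emph{moment} is the expectation of that contraction in $\rho_E$. Describing a family of states by such moments is an idea of Gu\c t\u a and Jen\v cov\'a \cite{GJ07}, which rests on Petz's theory of sufficiency \cite{Pet86}.

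We take limits along a free ultrafilter. For a sequence $\rho=(\rho_n)$ of invertible states, let $\mI(\rho)$ be the set of bounded operator sequences $(x_n)$ with $\lim\tr\rho_n(x_n^*x_n+x_nx_n^*)=0$. Let $\mM(\rho)$ be the C*-algebra of bounded sequences $x$ with $x\mI\subseteq\mI$ and $\mI x\subseteq\mI$.

\begin{theorem}[Propositions 3.1, 3.2 and Theorem 4.1 in \cite{AH14}]\label{thm:AH}
The quotient $M:=\mM/\mI$ is a von Neumann algebra, and $\varphi([x_n]):=\lim\tr\rho_nx_n$ is a faithful normal state on it. The modular group of $\varphi$ is $\vartheta_t([x_n])=[\rho_n^{it}x_n\rho_n^{-it}]$.
\end{theorem}

Suppose that $\mI(\rho)=\mI(\phi)$. Applying Theorem~\ref{thm:AH} to $\frac12(\rho_n\oplus\phi_n)$ and an off-diagonal matrix unit shows that $(\rho_n^{it}\phi_n^{-it})$ lies in $\mM$ and represents the Connes cocycle of the two limit states. In particular, consider $\kappa$-regular states $\rho_{AE,n}$ with $\kappa$ and $K=\dim A$ fixed, and let $(M,\varphi)$ be the limit of $\rho_{E,n}$. Then $\mI(\rho_{AE})$ consists of the $K\times K$ matrices over $\mI(\rho_E)$. So the states define a faithful normal state $\psi$ on $\mathbb M_K\otimes M$, and their cocycles represent $u(t)=[D\psi:D(\tr\otimes\varphi)]_t$.

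\begin{theorem}[Connes and Takesaki, see Chapter VIII and Section IX.4 in \cite{Tak03}]\label{thm:CT}
Let $\varphi$ be a faithful normal positive functional on a von Neumann algebra $M$, with modular group $\vartheta$. Below, weights are faithful, normal and semifinite.
\begin{enumerate}[(a)]
\item The map $\psi\mapsto u=[D\psi:D\varphi]$ is a bijection from weights to strongly continuous unitary families with $u(s+t)=u(s)\vartheta_s(u(t))$. Cocycles obey the chain rule, and the modular group of $\psi$ is $u(t)\vartheta_t(\cdot)u(t)^*$. If $f$ is positive, invertible and fixed by $\vartheta$, then the cocycle of $\varphi(f\cdot f)$ is $f^{2it}$.
\item Let $N$ be a $\vartheta$-invariant von Neumann subalgebra. Then $\vartheta$ restricts to the modular group of $\varphi|_N$, and so fixes the centre of $N$ pointwise. There is a normal conditional expectation $P:M\to N$ with $\varphi\circ P=\varphi$, and $[D(\psi_0\circ P):D\varphi]=[D\psi_0:D(\varphi|_N)]$ for every weight $\psi_0$ on $N$.
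\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:moments}
For all $K,\kappa,\ell$ and $\eps>0$ there are a finite set $W$ of words and a $\delta>0$ with the following property. Let $\rho_{AE}$ and $\rho'_{AE'}$ be $\kappa$-regular, with $\dim A=K$, and let their moments differ by at most $\delta$ on $W$. Then for every channel $\Lambda$ from $E$ to a system of dimension $\ell$, there is a channel $\Lambda'$ on $E'$ with $D(\Lambda(\rho),\Lambda'(\rho'))\leq\eps$.
\end{lemma}

\begin{proof}
Suppose not. Since there are countably many words, we get sequences $\rho_n,\rho'_n,\Lambda_n$ such that all moments of $\rho_n$ and $\rho'_n$ have the same limits, but no suitable $\Lambda'_n$ exists. Let $(M,\varphi,\psi,u)$ and $(M',\varphi',\psi',u')$ be the two limits.

We first pass to a limit of the channels. Let $\Theta_n$ be conjugation by $\rho_{E,n}^{-it}$, averaged over a centred Gaussian $t$ of standard deviation $s$. By operator monotonicity, $\|\ln\rho_{AE}-\ln\rho_E\|\leq\ln\kappa$, and hence $\|[\ln\rho_E,\rho_{AE}]\|_1\leq2\ln\kappa$. So $D(\Theta_n(\rho_n),\rho_n)\leq s\ln\kappa$, and we fix $s>0$ such that this is at most $\eps/2$. For $a\in\mathbb M_\ell$, let $x_n:=\Theta_n^*\Lambda_n^*(a)$. Shifting the contour of the Gaussian integral gives
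\[
\|\rho_{E,n}^{\pm1/2}\,x_n\,\rho_{E,n}^{\mp1/2}\|\leq e^{1/(8s^2)}\|a\|\;.
\]
The inequality $\|yx\rho^{1/2}\|_2\leq\|y\rho^{1/2}\|_2\|\rho^{-1/2}x\rho^{1/2}\|$ and its adjoint version now show that $(x_n)\in\mM$. We obtain a unital completely positive map $\Phi:\mathbb M_\ell\to M$.

Let $N\subseteq M$ be generated by the entries of the $u(t)$. By strong continuity, rational times suffice. Since $\vartheta_s(u(t))=u(s)^*u(s+t)$, the algebra $N$ is $\vartheta$-invariant. Let $P$ be the expectation onto it. By Theorem~\ref{thm:CT}(a), there is a unique weight $\psi_0$ on $\mathbb M_K\otimes N$ with cocycle $u$. By (b), the weight $\psi_0\circ(\id\otimes P)$ also has cocycle $u$, and hence equals $\psi$. Define $N'$ and $\psi_0'$ in the same way.

The moments agree and $\varphi,\varphi'$ are faithful. So the GNS construction gives an isomorphism $\iota:N\to N'$ that preserves the states and takes $u$ to $u'$. By uniqueness it takes $\psi_0$ to $\psi_0'$. Therefore
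\[
\psi'\circ(\id\otimes\iota P\Phi)=\psi\circ(\id\otimes\Phi)\;.
\]
A unital completely positive map from a matrix algebra into a quotient C*-algebra has a unital completely positive lift \cite{CE76}. Lifting $\iota P\Phi$ and taking adjoints gives channels $\Lambda_n'$ with $\lim\Lambda_n'(\rho_n')=\lim\Lambda_n\Theta_n(\rho_n)$. These are matrices of the fixed size $K\ell$. Hence $\lim D(\Lambda_n(\rho_n),\Lambda_n'(\rho_n'))\leq\eps/2$, a contradiction.
\end{proof}

The next lemma is a known form of stability for Petz's equality condition, compare \cite{Pet03,CV20}. We prove the version that we need.

\begin{lemma}\label{lem:markov}
Let $\rho=\rho_{AA'E}$ run through a sequence of invertible states with $\dim A=d$ and $I(A:A'\mid E)\to0$. Then for every real $t$,
\[
\big\|\big(\rho_{A'E}^{it}\rho^{-it}-\rho_E^{it}\rho_{AE}^{-it}\big)\rho^{1/2}\big\|_2\to0\;.
\]
\end{lemma}

\begin{proof}
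On the Hilbert--Schmidt spaces of $AA'E$ and $AE$, define $\Delta(y):=\rho_{A'E}\,y\,\rho^{-1}$ and $\Delta_0(y):=\rho_E\,y\,\rho_{AE}^{-1}$. Let $\xi:=\rho^{1/2}$ and $\xi_0:=\rho_{AE}^{1/2}$. The map $V(y\xi_0):=y\xi$ is an isometry with $V^*\Delta V=\Delta_0$. For $s>0$, the vector $w_s:=(\Delta+s)^{-1}\xi-V(\Delta_0+s)^{-1}\xi_0$ satisfies
\[
s\|w_s\|^2\leq\langle w_s,(\Delta+s)w_s\rangle=\langle\xi,(\Delta+s)^{-1}\xi\rangle-\langle\xi_0,(\Delta_0+s)^{-1}\xi_0\rangle\;.
\]
The integral of the right side over $s>0$ is $I(A:A'\mid E)\ln2$. Since $\|dw_s/ds\|\leq2/s^2$, it follows that $w_s\to0$ for every $s$. The functions $1/(x+s)$ span a dense subspace of $C_0[0,\infty)$, so $f(\Delta)\xi-Vf(\Delta_0)\xi_0\to0$ for all $f$ in that space.

We have $\langle\xi,\Delta\xi\rangle=d$, and $\rho\leq d\,1\otimes\rho_{A'E}$ gives $\langle\xi,\Delta^{-1}\xi\rangle\leq d$. The same holds for $\Delta_0$ and $\xi_0$. So both spectral measures have mass at most $2d/L$ outside $[1/L,L]$. The convergence therefore extends to $f(x)=x^{it}$, which is the claim.
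\end{proof}

With Lemmas~\ref{lem:moments} and \ref{lem:markov} we can prove the first reduction.

\begin{theorem}\label{thm:definetti}
For all $d,k,\ell$ and $\eps\in(0,1)$ there is an $n_0$ such that the following holds for $n\geq n_0$. Let $\rho_{A_1\cdots A_nQ}$ be a state with $\dim A_i=d$ and $H_{\min}(A_1\cdots A_n\mid Q)\geq cn$. Let $T$ be a uniform sequence of $k$ distinct positions. Then there are finitely many states $\sigma^\lambda_{AB}$, each with $H(A\mid B)\geq c-\eps$, and probabilities $p_\lambda$, such that for every channel $\Lambda$ from $TQ$ to a system of dimension $\ell$ there are channels $\Lambda_\lambda$ on $B^k$ with
\[
D\Big(\Lambda(\rho_{A_T\,TQ}),\ \sum_\lambda p_\lambda\,\Lambda_\lambda\big((\sigma^\lambda)^{\otimes k}\big)\Big)\leq\eps\;.
\]
If the $A_i$ are classical, then so is $A$. If $Q$ is classical as well, then so is $B$.
\end{theorem}

\begin{proof}
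Suppose that there is a sequence of counterexamples with $n\to\infty$. We may assume that $cn$ equals the min-entropy, so $|c|\leq\log d$. We show that the conclusion holds for some member of the sequence. The index $n$ is mostly suppressed.

\medskip\noindent\emph{Step 1: Preparing the state.}
Replace each $A_i$ independently by the fully mixed state with probability $\eta:=\eps/(2k)$. This preserves the min-entropy bound and moves the state of the sample by at most $\eps/2$. Then permute the systems by a uniform permutation $\Pi$, which is given to the adversary.

By symmetry and strong subadditivity, $h_j:=H(A_{j+1}\mid A_1\cdots A_j\Pi Q)$ is non-increasing in $j$. Let $L:=\lfloor n^{1/4}\rfloor$. Since $|h_j|\leq\log d$, some $j<L^2$ has $h_j-h_{j+L}\leq2\log(d)/L$. (This is the usual conditioning step, as in \cite{BH13}.) Let $E:=A_1\cdots A_j\Pi Q$, restricted to the support of its state. Rename the other $m:=n-j$ systems as $A_1,\dots,A_m$. The state has the following properties.
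\begin{enumerate}[(i)]
\item Permuting $A_1,\dots,A_m$ by $\pi$ has the same effect as conjugating by a unitary $U_\pi$ on $E$, which relabels $\Pi$. In particular, $U_\pi$ commutes with $\rho_E$.
\item For each fixed finite set $S$, the state $\rho_{A_SE}$ is $(d/\eta)^{|S|}$-regular, and $I(A_i:A_S\mid E)\to0$ for $i\notin S$.
\item $H_{\min}(A_1\cdots A_m\mid E)\geq cn-j\log d$.
\end{enumerate}
The noisy state of the sample is obtained from $\rho_{A_1\cdots A_kE}$ by a channel on $E$. It is therefore enough to simulate every channel on $E$, applied to this state, with error $\eps/2$.

\medskip\noindent\emph{Step 2: The positions commute in the limit.}
Let $(M,\varphi)$ be the limit of $\rho_E$. Let $\psi_S$ and $u_S(t)$ be the limit state and cocycle of $\rho_{A_SE}$. For $i\notin S$, Lemma~\ref{lem:markov} and the faithfulness of $\psi_{S\cup\{i\}}$ give $u_S(t)u_{S\cup\{i\}}(t)^*=u_i(t)^*$, that is,
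\begin{equation}\label{eq:product}
u_{S\cup\{i\}}(t)=u_i(t)\,u_S(t)\;.
\end{equation}
For $i\neq i'$, we expand $u_{\{i,i'\}}(s+t)$ using (\ref{eq:product}) and the cocycle identity, in both orders:
\[
u_i(s)\,\vartheta_s(u_i(t))\,u_{i'}(s)\,\vartheta_s(u_{i'}(t))
=u_i(s)\,u_{i'}(s)\,\vartheta_s(u_i(t))\,\vartheta_s(u_{i'}(t))\;.
\]
So $u_{i'}(s)$ commutes with $\vartheta_s(u_i(t))=u_i(s)^*u_i(s+t)$ for all $t$. Taking $t=-s$ shows that it commutes with $u_i(s)$, and hence with every $u_i(t)$ and $u_i(t)^*$. These unitaries act on different matrix factors, so their entries commute.

Let $N_i\subseteq M$ be generated by the entries of the $u_i(t)$, and let $N$ be generated by all $N_i$. The $N_i$ commute with each other, and $N$ is $\vartheta$-invariant. For a word $w$ of a single system, let $w_i$ be its value at position $i$. By (\ref{eq:product}), every word of $A_1\cdots A_k$ evaluates in $M$ to a product $w^1_1w^2_2\cdots w^k_k$. In a state $\sigma^{\otimes k}$, the moment of the same word is the product of the moments of $w^1,\dots,w^k$ in $\sigma$.

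\medskip\noindent\emph{Step 3: The averages are classical.}
As in St\o rmer's de~Finetti theorem \cite{Sto69}, we consider the averages $\bar w_n:=\frac1m\sum_{i\leq m}w_{i,n}$. They commute with all $U_\pi$. To see that $(\bar w_n)\in\mM$, let $(y_n)\in\mI$, and let $i_n$ be any sequence of positions. Conjugating by suitable $U_{\pi_n}$ preserves $\mI$ and moves $i_n$ to $1$. So $(y_nw_{i_n,n})$ and $(w_{i_n,n}y_n)$ lie in $\mI$. The claim follows by choosing the worst $i_n$ and using the triangle inequality.

Let $z_w:=[\bar w_n]$. By (i), $\tr(\rho_Ew_{i,n}^*w_{i',n})$ depends only on whether $i=i'$. Hence
\[
x_J:=z_w-\frac1J\sum_{i\leq J}w_i\qquad\text{satisfies}\qquad\varphi(x_J^*x_J)\leq\frac2J\;,
\]
and $x_J\to0$ strongly. It follows that $z_w$ lies in $N$ and commutes with every $N_i$. So it is central in $N$, and by Theorem~\ref{thm:CT}(b) it is fixed by $\vartheta$.

Let $\mZ\subseteq\mM$ be the unital C*-algebra generated by the sequences $(\bar w_n)$. Its image $Z\subseteq M$ is commutative. For $z\in Z$ and any number $q$ of words,
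\begin{equation}\label{eq:average}
\varphi(z\,w^1_1\cdots w^q_q)=\varphi(z\,z_{w^1}\cdots z_{w^q})\;.
\end{equation}
Indeed, expand the averages on the right before taking the limit. By (i), all tuples of distinct positions contribute equally, and the other tuples form a fraction at most $q^2/m$.

\medskip\noindent\emph{Step 4: The mixture.}
Take $W$ and $\delta$ from Lemma~\ref{lem:moments}, with parameters $d^k$, $(d/\eta)^k$, $\ell$ and $\eps/2$. Let $W_1$ be the finite set of single-system words that occur as factors of words in $W$. Put $\delta':=\min(\delta,1)/(12k)$.

Cover the spectrum of $Z$ by finitely many open sets, say $J$, on each of which every $z_w$ with $w\in W_1$ varies by at most $\delta'$. Let $(\chi_\lambda)$ be a subordinate partition of unity, and define
\[
f_\lambda:=\big((1-\delta')\chi_\lambda+\delta'/J\big)^{1/2}\;,\qquad p_\lambda:=\varphi(f_\lambda^2)\;,\qquad\mu_{\lambda,w}:=\varphi(f_\lambda^2z_w)/p_\lambda\;.
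\]
Then $\sum_\lambda f_\lambda^2=1$. If $\zeta_\lambda$ is a value of $z_w$ on the $\lambda$th set, then $\sum_\lambda\varphi(f_\lambda^2|z_w-\zeta_\lambda|)\leq3\delta'$. Replacing $\zeta_\lambda$ by the mean $\mu_{\lambda,w}$ at most doubles this sum. So for $w^1,\dots,w^k\in W_1$,
\begin{equation}\label{eq:close}
\Big|\varphi(z_{w^1}\cdots z_{w^k})-\sum_\lambda p_\lambda\,\mu_{\lambda,w^1}\cdots\mu_{\lambda,w^k}\Big|\leq6k\delta'\leq\delta/2\;.
\end{equation}
By functional calculus, $f_\lambda$ has a lift $(f_{\lambda,n})\in\mZ$ with $\sqrt{\delta'/J}\leq f_{\lambda,n}\leq1$. Let $B:=E$ and
\[
\sigma^\lambda:=\frac{f_{\lambda,n}\,\rho_{A_1E}\,f_{\lambda,n}}{\tr\rho_Ef_{\lambda,n}^2}\;.
\]
This state is $(d/\eta)$-regular.

To bound its entropy, apply the same conjugation and normalization to $\rho_{A_1\cdots A_mE}$. The resulting state still satisfies (i), because $f_{\lambda,n}$ commutes with the $U_\pi$. By (iii), its min-entropy is at least $cn-j\log d-\log(J/\delta')$. Strong subadditivity and $H\geq H_{\min}$ give
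\[
H(A\mid B)_{\sigma^\lambda}\geq\frac{cn-j\log d-\log(J/\delta')}m\geq c-o(1)\;.
\]

Next we compute its moments. Both $(f_{\lambda,n})$ and its inverse lie in $\mM$, so $\mI(\sigma^\lambda_B)=\mI(\rho_E)$. The limit states of $\sigma^\lambda_B$ and $\sigma^\lambda$ are $\varphi(f_\lambda\cdot f_\lambda)/p_\lambda$ and $\psi_1(f_\lambda\cdot f_\lambda)/p_\lambda$. The element $f_\lambda$ is fixed by $\vartheta$ and commutes with $u_1(t)$, so it is also fixed by the modular group of $\psi_1$. By Theorem~\ref{thm:CT}(a), the limit cocycle of $\sigma^\lambda$ is
\[
(f_\lambda^2/p_\lambda)^{it}\,u_1(t)\,(f_\lambda^2/p_\lambda)^{-it}=u_1(t)\;.
\]
So the moment of $w$ in $\sigma^\lambda$ has the limit $\varphi(f_\lambda^2w_1)/p_\lambda$, which is $\mu_{\lambda,w}$ by (\ref{eq:average}).

The labelled mixture of the states $(\sigma^\lambda)^{\otimes k}$ with weights $p_\lambda$ is $(d/\eta)^k$-regular. By (\ref{eq:average}) and (\ref{eq:close}), its moments on $W$ are within $\delta$ of those of $\rho_{A_1\cdots A_kE}$ for infinitely many $n$. For large such $n$, Lemma~\ref{lem:moments} gives the required channels.

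The construction keeps classical $A_i$ classical. If $Q$ is classical too, then all $w_{i,n}$ and $f_{\lambda,n}$ are diagonal, so $B$ is classical.
\end{proof}

\section{A Sampling Theorem for R\'enyi Entropies}\label{sec:renyi}

Theorem~\ref{thm:definetti} has an additive error and gives no control when $k$ grows quickly with $n$. In this section we use an independent argument, which removes the bits one by one. It is related to the multiplicativity of completely bounded norms \cite{DJKR06} and to entropy accumulation \cite{DFR20}.

Fix $\alpha\in(1,\infty)$. For positive operators $\omega_z$ and $m$, we write $(\omega_z)_z\prec m$ if
\[
\sum_z\tr(K\omega_zK^*)^\alpha\leq\tr(KmK^*)^\alpha\qquad\text{for all operators }K\;.
\]
This takes the place of the conditions $\omega_z\leq m$ in the definition of min-entropy. We will use Epstein's theorem \cite{Eps73}: for every $K$, the function $\tau\mapsto\tr(K\tau^{1/\alpha}K^*)^\alpha$ is concave on positive operators.

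\begin{lemma}\label{lem:majorant}
The relation $\prec$ is preserved if both sides are conjugated by the same operator. Moreover:
\begin{enumerate}[(a)]
\item If $(\omega_{xz})_z\prec m_x$ for all $x$ and $(m_x)_x\prec m$, then $(\omega_{xz})_{x,z}\prec m$.
\item If $(\omega_{xz})_z\prec m_x$ for all $x$, then $(\sum_x\omega_{xz})_z\prec\sum_xm_x$.
\item $(\omega_z)_z\prec(\sum_z\omega_z^\alpha)^{1/\alpha}$.
\item $N_\alpha(\omega)=\inf\{\tr m:\omega\prec m\}$, and $|N_\alpha(\omega)-N_\alpha(\omega')|\leq\sum_z\|\omega_z-\omega'_z\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim and (a) follow from the definition. Epstein's function is concave and homogeneous of degree one, hence superadditive, and this gives (c).

For (b), we may assume that the $m_x$ are invertible, by adding a small multiple of the identity. Let
\[
e_z:=\bigoplus_xm_x^{-1/2}\omega_{xz}m_x^{-1/2}\;,\qquad F(\tau):=\sum_z\tr\big(e_z^{1/2}\tau^{1/\alpha}e_z^{1/2}\big)^\alpha\;.
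\]
The function $F$ is concave, and it is invariant under conjugation by a separate phase on each block. Averaging over the phases gives $F(\tau)\leq F(\bigoplus_x\tau_{xx})$. By the hypothesis with $K=\tau_{xx}^{1/(2\alpha)}m_x^{-1/2}$, this is at most $\tr\tau$. Given any $K$, let $Y$ be the block row $(Km_x^{1/2})_x$ and take $\tau:=(Y^*Y)^\alpha$. We get $\sum_z\tr(Ye_zY^*)^\alpha\leq\tr(YY^*)^\alpha$, which is (b).

For (d), let $\omega\prec m$ with $m$ invertible. Taking $\nu:=m/\tr m$ and $K:=\nu^{-1/(2\alpha')}$ gives $N_\alpha(\omega)\leq\tr m$. Conversely, take any invertible state $\nu$, define $K$ in the same way, and let $Y:=(\sum_z(K\omega_zK)^\alpha)^{1/\alpha}$. Then $\omega\prec K^{-1}YK^{-1}$ by (c), and $\tr K^{-1}YK^{-1}\leq\|Y\|_\alpha$ by H\"older's inequality. Finally, $\omega_z\leq\omega'_z+|\omega_z-\omega'_z|$. So by (b), $\omega'\prec m$ implies $\omega\prec m+\sum_z|\omega_z-\omega'_z|$.
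\end{proof}

The next lemma treats one bit, which is either discarded or sampled. Its error terms do not depend on the dimension.

\begin{lemma}\label{lem:step}
Let $0<\theta<\min(1/2,1/\alpha')$ and $\beta:=1/(1-\theta)$. Let $\omega_0,\omega_1$ be positive operators such that $\sigma:=(\omega_0^\beta,\omega_1^\beta)$ is a cq-state. Then
\[
\|\omega_0+\omega_1\|_\beta\leq1+\theta\ln2\cdot H(X\mid B)_\sigma+6\theta^2\;,
\]
and there is an $m$ with $(\omega_0,\omega_1)\prec m$ and $\|m\|_\beta\leq N_\alpha(\sigma)+2\theta$. If $\omega_0$ and $\omega_1$ are block diagonal, then $m$ can be chosen block diagonal.
\end{lemma}

\begin{proof}
Let $\gamma:=1-\theta$ and $s:=\beta-1=\theta/\gamma\leq1$. For the Petz conditional entropies, the inequality $\bar H^\uparrow_\gamma\leq\bar H^\downarrow_{2-1/\gamma}$ holds for $\gamma\geq\frac12$ \cite{TBH14}. Here it reads
\[
\tr(\omega_0+\omega_1)^\beta\leq\sum_x\tr\sigma_x^{1-s}\sigma_B^s\;.
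\]
Let $(p_{xi},e_{xi})$ and $(q_j,f_j)$ be the eigenvalues and eigenvectors of $\sigma_x$ and $\sigma_B$. Let the random variable $W$ take the value $\ln(q_j/p_{xi})$ with probability $p_{xi}|\langle e_{xi},f_j\rangle|^2$. The right side above is $\mathbb E\,e^{sW}$. We have $\mathbb E\,W=\ln2\cdot H(X\mid B)$ and $\mathbb E\,e^W\leq2$. Since $\sigma_x\leq\sigma_B$, we also have $\mathbb E\,e^{-W}=\sum_x\tr\sigma_x^2\sigma_B^{-1}\leq1$. Using $e^{sw}\leq1+sw+s^2e^{|w|}$, we get $\mathbb E\,e^{sW}\leq1+s\,\mathbb E\,W+3s^2$. The first claim follows by taking the power $\gamma$, as $(1+x)^\gamma\leq1+\gamma x$.

For the second claim, let $a:=\alpha\gamma>1$. For an invertible state $\nu$, put
\[
K:=\nu^{-1/(2a')}\;,\qquad Y:=\Big(\sum_x(K^\gamma\omega_xK^\gamma)^\alpha\Big)^{1/\alpha}\;,\qquad m:=K^{-\gamma}YK^{-\gamma}\;.
\]
Then $(\omega_0,\omega_1)\prec m$ by Lemma~\ref{lem:majorant}(c). Since $K^{-2\gamma}=\nu^{\gamma-1/\alpha}$, H\"older's inequality gives $\|m\|_\beta\leq\|Y\|_\alpha$. The Araki--Lieb--Thirring inequality \cite{Ara90} gives
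\[
\|Y\|_\alpha^\alpha=\sum_x\tr(K^\gamma\sigma_x^\gamma K^\gamma)^{a/\gamma}\leq\sum_x\tr(K\sigma_xK)^a\;.
\]
So we can choose $\nu$ with $\|m\|_\beta\leq N_a(\sigma)^\gamma+\theta$. By data processing, $\nu$ can be taken block diagonal if $\sigma$ is. As $H_a\geq H_\alpha$ and $0\leq H_\alpha\leq1$,
\[
N_a(\sigma)^\gamma=2^{-(1/\alpha'-\theta)H_a}\leq2^\theta N_\alpha(\sigma)\leq N_\alpha(\sigma)+\theta\;.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:renyi}
For $\alpha\in(1,\infty)$ and $c\in(0,1)$ there is a constant $C$ with the following property. If $\rho_{XQ}$ is a cq-state with $X\in\{0,1\}^n$ and $H_{\min}(X\mid Q)\geq cn$, and $T$ is a uniform sample of size $k$, then
\[
H_\alpha(X_T\mid TQ)\geq k\,g_\alpha(c)-C\Big(1+\log k+\frac{k^2}n\Big)\;.
\]
For $k\to\infty$ and $k=o(n)$, the rate $g_\alpha(c)$ is optimal. For classical $Q$, both statements hold with $g^\cl_\alpha(c)$.
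\end{theorem}

\begin{proof}
Let $G(c):=2^{-g_\alpha(c)/\alpha'}$. This is the supremum of $N_\alpha(\sigma)$ subject to $H(X\mid B)\geq c$. Labelled mixtures show that it is concave in $c$, and $G(0)=1$. Write $G=G(c)$. If $G=1$, the inequality is trivial. Otherwise, a supporting line at $c$ gives a $\mu>0$ with
\[
N_\alpha(\sigma)+\mu H(X\mid B)_\sigma\leq G+\mu c\qquad\text{for all }\sigma\;.
\]
Let $y:=k/(nG)$ and $\theta:=\mu y/\ln2$. By choosing $C$ large, we may assume that $k\leq n/2$ and that $\theta$ is small enough for Lemma~\ref{lem:step}. After scaling, that lemma gives for any positive $\omega_0,\omega_1$ an $m$ with $(\omega_0,\omega_1)\prec m$ and
\begin{equation}\label{eq:step}
\|\omega_0+\omega_1\|_\beta+y\|m\|_\beta\leq\Gamma\,\|\omega_0\oplus\omega_1\|_\beta\;,\qquad\Gamma:=1+y(G+\mu c)+6\theta^2+2y\theta\;.
\end{equation}

Let $\nu$ be a state with $\rho_x\leq2^{-cn}\nu$ for all $x$, and restrict $Q$ to its support. For $i=n,\dots,0$ and $S\subseteq\{i+1,\dots,n\}$, we define operators $m^{i,S}=\bigoplus_{x\in\{0,1\}^i}m^{i,S}_x$. We start with $m^{n,\emptyset}_x:=\nu^{-\theta/2}\rho_x\nu^{-\theta/2}$, for which
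\[
\|m^{n,\emptyset}\|_\beta=2^{\theta D_\beta(\rho\|1\otimes\nu)}\leq2^{-\theta cn}\;.
\]
Given $m^{i,S}$, write it as $\omega_0\oplus\omega_1$ according to the $i$th bit. Let $m^{i-1,S}:=\omega_0+\omega_1$, and let $m^{i-1,S\cup\{i\}}$ be the block diagonal $m$ from (\ref{eq:step}).

Let $\rho_{x,z}$ be the sum of the blocks of $\rho$ over all strings that begin with $x$ and equal $z$ on $S$. By downward induction, using Lemma~\ref{lem:majorant}(a) for sampled bits and (b) for discarded bits,
\[
\big(\nu^{-\theta/2}\rho_{x,z}\,\nu^{-\theta/2}\big)_{z\in\{0,1\}^S}\prec m^{i,S}_x\;.
\]
At $i=0$, Lemma~\ref{lem:majorant}(d) and H\"older's inequality give $N_\alpha(\rho_{X_SQ})\leq\tr\nu^\theta m^{0,S}\leq\|m^{0,S}\|_\beta$. Applying (\ref{eq:step}) at each of the $n$ levels, we get
\[
\sum_Sy^{|S|}N_\alpha(\rho_{X_SQ})\leq\Gamma^n\,2^{-\theta cn}\leq e^{nyG+n(6\theta^2+2y\theta)}=e^{k+O(k^2/n)}\;.
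\]
We keep only the sets of size $k$. Since $\binom nk\geq n^ke^{-2k^2/n}/k!$ and $k!\leq e\sqrt k\,(k/e)^k$,
\[
N_\alpha(\rho_{X_T\,TQ})=\binom nk^{-1}\sum_{|S|=k}N_\alpha(\rho_{X_SQ})\leq G^k\,e\sqrt k\;e^{O(k^2/n)}\;.
\]
This is the claimed inequality.

For optimality, fix $\sigma$ with $H(X\mid B)>c$, and take $\rho$ from Lemma~\ref{lem:aep}. By Lemma~\ref{lem:majorant}(d), $N_\alpha(\rho_{X_T\,TQ})\geq N_\alpha(\sigma)^k-2\cdot2^{-an}$. The second term is negligible, because $N_\alpha(\sigma)\geq\frac12$ and $k=o(n)$. So $H_\alpha(X_T\mid TQ)\leq kH_\alpha(X\mid B)_\sigma+o(1)$.

If $Q$ is classical, then all operators in the proof are diagonal, and only classical $\sigma$ occur.
\end{proof}

To pass to the smoothing error, we use its known exponent for product states.

\begin{theorem}[Section IV\,B in \cite{LY24}]\label{thm:LY}
Let $r>H_{\min}(X\mid B)_\sigma$, and let $\eps_k$ be the least $\eps$ with $H^\eps_{\min}(X^k\mid B^k)_{\sigma^{\otimes k}}\geq rk$. Then $-\frac1k\log\eps_k$ tends to $\frac12\sup_{\alpha>1}(\alpha-1)(H_\alpha(X\mid B)_\sigma-r)$.
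\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Theorem~\ref{thm:renyi} and (\ref{eq:smooth}), for each fixed $\alpha$, show that the lower limit is at least $E(c,r)$. For the converse we need one state that works for all $\alpha$. Let $E'>E(c,r)$. For $u\in[0,1]$ and $\alpha=1/(1-u)$, define
\[
F(\sigma,u):=2^{-u(H_\alpha(X\mid B)_\sigma-r)+2(1-u)E'}\;.
\]
This is affine under labelled mixtures and continuous in $u$. The function $\phi(t):=-tH_{1+t}$ is convex \cite{HT16}. So $-uH_\alpha=(1-u)\phi(u/(1-u))$ is convex in $u$, and hence so is $F$.

For every $u$ there is a $\sigma$ with $H(X\mid B)>c$ and $F(\sigma,u)>1$. For $u<1$ this follows from $E'>E(c,r)\geq0$, and for $u=1$ from $r>g_\infty(c)$. By compactness, finitely many states suffice. By the minimax theorem, a labelled mixture $\sigma$ of them has $F(\sigma,u)>1$ for all $u$. So $H_{\min}(X\mid B)_\sigma<r$, and the exponent in Theorem~\ref{thm:LY} is at most $E'$.

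For the state from Lemma~\ref{lem:aep}, data processing and the triangle inequality now give $\eps_{n,k}\geq2^{-k(E'+o(1))}-2^{-an}$. The claim follows because $k=o(n)$. The proof for classical $Q$ is the same.
\end{proof}

It remains to estimate $g_\alpha$. Let $h_b(p):=\frac1{1-b}\log(p^b+(1-p)^b)$ be the binary R\'enyi entropy.

\begin{theorem}\label{thm:gap}
Let $0<R\leq\frac12$, $\alpha\in(1,\infty)$ and $b:=\alpha/(2\alpha-1)$. Then
\[
h_b(H^{-1}(R))\leq1-g_\alpha(1-R)\leq h_b(R)\;,\qquad\text{whereas}\qquad1-g_2^\cl(1-R)\leq2R\;.
\]
For all sufficiently small $R$, Corollary~\ref{cor:exponent} applies to $c=1-R$ and $r=1-3R$, and
\[
E(c,r)\leq8H^{-1}(R)=O\Big(\frac R{\log1/R}\Big)\;,\qquad\text{whereas}\qquad E^\cl(c,r)\geq\frac R2\;.
\]
\end{theorem}

\begin{proof}
Let $\eta:=H^{-1}(R)$, and encode a uniform bit $x$ as $\sqrt{1-\eta}\,\ket0+(-1)^x\sqrt\eta\,\ket1$. Then $H(X\mid B)=1-R$. The blocks have rank one, so convexity and the reverse H\"older inequality give
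\[
N_\alpha(\sigma)\geq2^{-1/\alpha'}\inf_\nu\tr\sigma_B\nu^{-1/\alpha'}\geq2^{-1/\alpha'}(\tr\sigma_B^b)^{1/b}=2^{-(1-h_b(\eta))/\alpha'}\;.
\]
This is the first inequality.

For the second we pass to the dual channel, as in \cite{Ren18}. Let $H(X\mid B)_\sigma\geq1-R$, and let $\ket{\phi_x}_{BB'}$ purify $\sigma_x$. In the state $\sum_x\ket x_A\ket x_{X'}\ket{\phi_x}$, let $Z$ be the result of measuring $A$ in the Hadamard basis, and let $C:=X'B'$. The bit $Z$ is uniform, $H(C\mid Z)=H(B)$ and $H(C)=H(XB)$. So $H(Z\mid C)=1-H(X\mid B)\leq R$. Since $H_{\min}\leq H$, the bit $Z$ can be guessed from $C$ with error at most $1-2^{-R}\leq R$. By data processing, $H_b(Z\mid C)\leq h_b(R)$. The claim follows from the uncertainty relation $H_\alpha(X\mid B)+H_b(Z\mid C)\geq1$, which holds for $1/\alpha+1/b=2$ \cite{MDSFT13}.

Now let $B$ be classical, and let $(1\pm t)/2$ be the distribution of $X$ given $B$. Pinsker's inequality gives $\mathbb E\,t^2\leq2R\ln2$. Hence
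\[
2^{-H_2(X\mid B)}=\Big(\mathbb E\sqrt{(1+t^2)/2}\Big)^2\leq\frac{1+2R\ln2}2\leq2^{2R-1}\;.
\]
This bounds $g_2^\cl$, and the choice $\alpha=2$ then bounds $E^\cl$.

A biased bit without side information shows that $g_\infty(c)\leq g_\infty^\cl(c)\leq1-\Omega(\sqrt R)$, which is less than $r$ for small $R$. Finally, $2E(c,r)\leq\sup_\alpha(\alpha-1)(3R-h_b(\eta))$. For $\alpha\geq2$ and small $R$ the term is negative, because $h_b(\eta)\geq h_{2/3}(\eta)>3R$. For $\alpha\leq2$, the variational formula for the R\'enyi entropy gives
\[
h_b(\eta)\geq H(4\eta)-\alpha'D_{\mathrm{KL}}(4\eta\|\eta)\geq3R-8\alpha'\eta
\]
for small $R$. So the term is at most $8\alpha\eta\leq16\eta$.
\end{proof}

\section{Lower Bounds for Random Access Codes}

If a uniform string is encoded into $m$ qubits, then $H_{\min}(X\mid Q)\geq n-m$. So Corollary~\ref{cor:tests} bounds the success of such codes in every test of fixed size.

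\begin{proof}[Proof of Corollary~\ref{cor:tests}]
Let $V_n(c)$ and $V(c)$ be the suprema on the left and on the right. For small $\eps>0$, Lemma~\ref{lem:aep} and Theorem~\ref{thm:definetti} with $\ell=|\mathcal Y|$ give
\[
V(c+\eps)\leq\liminf V_n(c)\leq\limsup V_n(c)\leq V(c-\eps)+\eps\;.
\]
Replacing the bit by a uniform one with probability $\eta:=2\eps/(1-c+\eps)$ shows that $V(c-\eps)\leq V(c+\eps)+k\eta$. Since $V$ is monotone, the claim follows as $\eps\to0$.
\end{proof}

For the exclusion game, we still have to show that mixed states of large dimension are no better than pure qubits.

\begin{lemma}\label{lem:exclusion}
For $k\geq2$ and $\eps>0$ there is a $p>0$ such that the following holds. If $\sigma$ is a cq-state of one bit with $H(X\mid B)\geq1-H(\eta_k)+\eps$, then every POVM $(M_z)_{z\in\{0,1\}^k}$ satisfies
\[
\sum_z\tr M_z(\sigma_{z_1}\otimes\dots\otimes\sigma_{z_k})\geq p\;.
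\]
\end{lemma}

\begin{proof}
Let $t:=1-2\eta_k>0$ and $Y:=\sigma_0^{1/2}\sigma_1^{1/2}$, and define
\[
\omega:=\begin{pmatrix}\sigma_0&Y\\Y^*&\sigma_1\end{pmatrix}\;,\qquad
G:=\begin{pmatrix}\sigma_0&Y/t\\Y^*/t&\sigma_1\end{pmatrix}\;,\qquad
U:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\;.
\]
The state $\omega$ has the same non-zero eigenvalues as $\sigma_B$, and the average of $\omega$ and $U\omega U$ is $\sigma_0\oplus\sigma_1$. So the Holevo information of the uniform ensemble $\{\omega,U\omega U\}$ equals $H(X\mid B)$.

We have $\omega=(1-\eta_k)G+\eta_kUGU$. Let $\delta$ be the trace of the negative part of $G$. Then $G$ is within $2\delta$ of a state in trace norm. If we replace $G$ by that state, then the ensemble can be prepared from a bit that has been flipped with probability $\eta_k$, so its Holevo information is at most $1-H(\eta_k)$. The conditional entropy of a bit is uniformly continuous, independently of the dimension of the side information \cite{AF04}. Hence $\delta\geq\delta_0$ for some $\delta_0>0$ that depends only on $\eps$.

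Let $K_0,K_1$ be the two block rows of the projector onto the negative eigenspace of $G$, and let $v_x:=\sigma_x^{1/2}K_x$. Then $v_xv_x^*\leq\sigma_x$, so $s:=\|v_0\|_2^2+\|v_1\|_2^2\leq1$. Also, $s+\frac2t\operatorname{Re}\langle v_0,v_1\rangle=-\delta$. Therefore
\[
|\langle v_0,v_1\rangle|\geq\frac t2(s+\delta_0)\geq t(1+\delta_0)\|v_0\|_2\|v_1\|_2\;,\qquad\|v_x\|_2\geq\frac{t\delta_0}2\;.
\]
We regard $v_x$ as a vector that purifies $v_xv_x^*$. Up to phases, the two normalized vectors are $a\ket0\pm b\ket1$ in a suitable basis, where $a\geq b\geq0$ and $a^2-b^2\geq t(1+\delta_0)$. Since $t=(1-\tau^2)/(1+\tau^2)$, this gives $b/a\leq\tau'$ for some $\tau'<\tau$ that depends only on $k$ and $\eps$. Let $\ket{\psi_z}$ be the tensor products of these unit vectors. The sum in the lemma is at least $(t\delta_0/2)^{2k}\sum_z\bra{\psi_z}M_z\ket{\psi_z}$.

The remaining bound for pure states is due to \cite{BJOP14}, and has a short proof. For $w\in\{0,1\}^k$, the vector $\xi_w:=\bigoplus_z(-1)^{w\cdot z}M_z^{1/2}\ket w$ has norm $1$. Separating the term $w=0^k$ gives
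\[
\Big(\sum_z\bra{\psi_z}M_z\ket{\psi_z}\Big)^{1/2}=\Big\|\sum_wa^{k-|w|}b^{|w|}\xi_w\Big\|\geq a^k\big(2-(1+\tau')^k\big)\;.
\]
This is bounded away from $0$, because $a^2\geq\frac12$ and $(1+\tau)^k=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exclusion}]
For the lower bound we may assume $\eps<H(\eta_k)$. Apply Corollary~\ref{cor:tests} with $c:=1-H(\eta_k)+\eps$ to the test that accepts an answer if it differs from the sample. By Lemma~\ref{lem:exclusion}, the limit is at most $1-p$.

The upper bound is the protocol of \cite{PJO15}, compressed as in \cite{LPZKA16}. Encode each bit as $\sqrt{1-\eta_k}\,\ket0\pm\sqrt{\eta_k}\,\ket1$. For $k$ such qubits there is a measurement that never outputs the encoded string \cite{PBR12}. Projecting onto the basis states of Hamming weight at most $(\eta_k+\eps')n$ changes the state by an exponentially small amount. For small $\eps'>0$, the result fits into $(H(\eta_k)+\eps)n$ qubits.
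\end{proof}

For $k=2$ the optimal rate is $H(\sin^2\frac\pi8)\approx0.601$.

\section{Open Problems}

We have no explicit bound on $n_0$ in Theorem~\ref{thm:definetti}, and we do not know whether $n_0$ can be made independent of the output dimension $\ell$. It is also open whether the infimum in $g_\alpha(c)$ is attained in bounded dimension, which might lead to a closed formula between the two bounds of Theorem~\ref{thm:gap}.

\end{document}
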